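\documentclass[DIV12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tw}{\mathsf{tw}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\ucqneq}{$\mathrm{UCQ}^{\neq}$}
\DeclareMathOperator{\diag}{diag}

\title{Probability Evaluation for Monotone Queries:\\
A Joint Dichotomy at Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dichotomies for query evaluation on probabilistic databases come in two kinds.
One fixes the query and allows all instances~\cite{DS12}. The other fixes a
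family of instances and allows all queries of a logic~\cite{ABS16}. Amarilli,
Bourhis and Senellart asked for a tractability condition that depends on the
query and the instances together.

We give an exact condition of this kind for all constant-free monotone
first-order queries on instances of bounded degree, in any arity. We define the
\emph{$q$-treewidth} of an instance and show that evaluating~$q$ takes polynomial
time on families where it is bounded. If it is unbounded, and instances of large
$q$-treewidth can be constructed efficiently, then evaluation is \#P-hard under
zero-error randomized reductions. On arity-two signatures, with no bound on the
degree, we deduce a meta-dichotomy: each such query is either \#P-hard in this
sense on \emph{all} efficiently constructible families of unbounded treewidth, or
tractable on one of them. Among connected UCQs with disequalities, the intricate
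queries of~\cite{ABS16} fall in the first case and the others in the second.
Last, for connected UCQs at bounded degree, our condition says that the instances
have treelike unfoldings. We show that such unfoldings are no longer necessary for
tractability when the degree is unbounded.
\end{abstract}

\section{Introduction}

A \emph{tuple-independent database} is a relational instance in which each fact
is kept with a given probability, independently of the others. For a fixed Boolean
query~$q$, \emph{probability evaluation} asks for the probability that the facts
that are kept satisfy~$q$. This task is already \#P-hard for
$\exists xy\; R(x)\land S(x,y)\land T(y)$~\cite{DS07}.

The tractable cases have been approached from two sides. On the side of queries,
Dalvi and Suciu~\cite{DS12} showed that each union of conjunctive queries (UCQ) is
either \emph{safe}, i.e., tractable on all instances, or \#P-hard. On the side of
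instances, Amarilli, Bourhis and Senellart showed that all monadic second-order
queries are tractable at bounded treewidth~\cite{ABS15}. They also built, on
arity-two signatures, a first-order (FO) query that is \#P-hard under randomized
reductions on every efficiently constructible family of unbounded
treewidth~\cite{ABS16}.

Neither theorem tells us whether a given unsafe query is hard on a given family of
unbounded treewidth. The first reduction chooses its own instances, and the second
chooses its own query. Three questions, which go back to~\cite{ABS16}, remain:
\begin{itemize}
\item Which \emph{pairs} of a query and an instance family are tractable? A
  condition on both is the main hope expressed in the conclusion of~\cite{ABS16}.
\item For which queries is bounded treewidth the exact limit of tractability? The
  \emph{intricate} queries of~\cite{ABS16} answer the analogous question for the
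  size of OBDDs, but a lower bound on OBDDs does not rule out other algorithms.
\item Is tractability explained by \emph{unfoldings}, which lower the treewidth of
  an instance by splitting elements on which the query does not join?
\end{itemize}

\paragraph*{Contributions}
All our queries are Boolean and constant-free, and all our \#P-hardness results
use zero-error randomized Turing reductions.

Our \emph{first main result} (Section~\ref{sec:dicho}) answers the first question
for monotone FO queries on instances of bounded degree, in any arity. This
includes all UCQs with disequalities (\ucqneq), whether safe or unsafe, connected
or not. We define the \emph{$q$-treewidth} of an instance. For a connected query
it is essentially the treewidth of the hypergraph of minimal matches. In general
it also accounts for cancellations in inclusion--exclusion, which make some
queries safe. Evaluation takes polynomial time when the $q$-treewidth is bounded.
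Otherwise it is \#P-hard, provided that instances of large $q$-treewidth can be
constructed efficiently. Without constructibility, and assuming a circuit lower
bound for \#P, evaluation takes quasi-polynomial time exactly when the
$q$-treewidth is polylogarithmic.

The main step (Section~\ref{sec:hard}) concerns Boolean formulae. Take \emph{any}
irredundant monotone DNF of large treewidth, with clauses of bounded size and
boundedly many occurrences per variable. We show that, by choosing only the
probabilities of its variables, one can count the matchings of any planar cubic
graph whose size is a small power of this treewidth. The difficulty is that we
cannot design gadgets, since the formula is imposed. We show that whatever gadgets
it contains are sufficient.

Our \emph{second main result} (Section~\ref{sec:meta}) answers the second question
for monotone FO queries on arity-two signatures, with no bound on the degree. Each
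such query is \#P-hard on all efficiently constructible families of unbounded
treewidth, or is tractable on one of them. For a \ucqneq{} we can decide which
case applies. For a connected \ucqneq{} the criterion is intricacy, so the OBDD
classification of~\cite{ABS16} is also the computational one. Our result covers
disconnected queries too, for which the OBDD classification fails.

Section~\ref{sec:unfold} answers the third question for connected UCQs. At bounded
degree, bounded $q$-treewidth is equivalent to having unfoldings of bounded
treewidth. At unbounded degree, we give an unsafe query that is tractable on a
family with no such unfoldings. We do not classify the pairs of a query and a
family of unbounded degree.

\paragraph*{Related work}
The closest result is by Amarilli and Monet~\cite{AM22}. They show that computing
the probability of a matching, or of an edge cover, is \#P-hard on every
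efficiently constructible graph family of unbounded treewidth. The case of
matchings is that of one intricate query, and their proof rests on explicit
calculations for paths. Amarilli, Capelli, Monet and Senellart~\cite{ACMS20} prove
lower bounds exponential in the treewidth for tractable circuit representations of
the monotone formulae that we study. Section~\ref{sec:hard} gives a computational
counterpart of these bounds. For graphical models, Chandrasekaran, Srebro and
Harsha~\cite{CSH08} study hardness on arbitrary graphs of large treewidth, but
their reduction is free to choose the potentials. On the side of queries, the
dichotomy of~\cite{DS12} was extended to homomorphism-closed queries on
graphs~\cite{AC22}, again over all instances.

Our proofs use several known ideas. The sparsification in
Section~\ref{sec:thin} adapts to hypergraphs the method of Korhonen's induced grid
theorem~\cite{Kor23}. The link between connected formulae and nonzero determinants
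is used in~\cite{DS12,KS21}. Our treatment of branch vertices is an elementary
form of the fact that entangled three-qubit states degenerate to the W state;
see~\cite{DVC00} for these states and~\cite{Backens21} for their use in counting
complexity. Isolating one term of an inclusion--exclusion sum by oracle calls is
in the spirit of~\cite{DS12,CDM17}.

\medskip

Sections~\ref{sec:prelim} and~\ref{sec:problem} give preliminaries and define
$q$-treewidth. The results and their proofs follow.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Instances}
We fix a finite signature~$\sigma$ whose arities lie between $1$ and~$r$. An
\emph{instance} is a finite set of facts, its \emph{elements} are those that occur
in its facts, and a \emph{subinstance} is a subset of its facts. Its \emph{degree}
is the largest number of facts that contain a same element. An instance is
\emph{connected} if its Gaifman graph is, and its treewidth $\tw(I)$ is that of
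this graph. Two instances are \emph{disjoint} if they have no common element. We
write $J\sqcup J'$ for the union of disjoint copies of $J$ and~$J'$.

\paragraph*{Graphs and reductions}
For $t\geq3$, we fix a \emph{wall} $W_t$: a connected planar graph with $O(t^2)$
vertices, all of degree $2$ or~$3$, and with treewidth at least~$t$. A \emph{ZPP
algorithm} runs in randomized polynomial time and never errs, but may report
failure with probability at most~$1/2$. A \emph{ZPP reduction} is such an
algorithm with an oracle. We reduce from counting the matchings of planar cubic
(i.e., 3-regular) graphs, which is \#P-hard~\cite{XZZ07}. We use the following
consequence of the polynomial grid theorem~\cite{CC16}.

\begin{lemma}[{\cite[Lemma~4.4]{ABS16}, \cite[Theorem~2.1]{AM22}}]
\label{lem:extract}
There are a constant $c$ and a ZPP algorithm which, given a planar graph $H$ of
maximum degree at most~$3$ and a graph $G$ with $\tw(G)\geq|V(H)|^c$, finds a
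subgraph of~$G$ that is a subdivision of~$H$.
\end{lemma}

\paragraph*{Queries}
Queries are Boolean and constant-free, and use the active domain semantics. A
query is \emph{monotone} if it stays true when facts are added. We disregard the
trivial case of a query that holds on the empty instance. A \emph{minimal model}
is an instance that satisfies the query while no proper subinstance does. The
minimal models contained in~$I$ are the \emph{minimal matches} in~$I$. We call a
monotone query \emph{connected} if its minimal models are connected. This holds
for the connected \ucqneq{} queries of~\cite{ABS16}.

\begin{lemma}\label{lem:models}
For every monotone FO query $q$ and every $\Delta$, there is $m$ such that all
minimal models of~$q$ of degree at most $\Delta$ have at most $m$ facts.
\end{lemma}

\begin{proof}
For a \ucqneq{} we take $m=|q|$, its number of atoms. In general, we use a theorem
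of Atserias, Dawar and Grohe~\cite{ADG08}: on a bounded-degree class of finite
structures closed under substructures and disjoint unions, every FO sentence
preserved under extensions is equivalent to an existential sentence. Apply it
to~$q$, with quantifiers relativized to the elements that occur in facts. If the
existential sentence has $n$ variables, then every model of degree at most
$\Delta$ contains a model with at most $n\Delta$ facts.
\end{proof}

\paragraph*{Monotone formulae}
We see an irredundant monotone DNF as a \emph{clutter}~$C$: a family of nonempty,
pairwise incomparable subsets, called \emph{clauses}, of a set $V$ of
\emph{variables}. It is \emph{$k$-bounded} if each clause has at most $k$
variables and each variable is in at most $k$ clauses. Its \emph{primal graph}
joins two variables when they share a clause, and $\tw(C)$ is the treewidth of
this graph. For $U\subseteq V$, the clutter $C[U]$ has variables $U$ and the
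clauses of~$C$ contained in~$U$. The minimal matches of a monotone query $q$
in~$I$ form a clutter $L_q(I)$ on the facts of~$I$, the \emph{lineage} of~$q$.

Given rational \emph{weights} $w_v(0),w_v(1)$ for each variable, we let
\[
Z(C,w)=\sum_{X\subseteq V\text{ containing no clause}}\;
\prod_{v\in X}w_v(1)\prod_{v\notin X}w_v(0).
\]
If $w_v=(1-p_v,p_v)$ with $p_v\in[0,1]$, this is the probability that the DNF is
false. A \emph{probability oracle} for~$C$ returns this value. With such an oracle
we can compute $Z(C,w)$ in polynomial time for \emph{arbitrary} rational weights,
including negative ones. Indeed, adding $t$ to all weights yields a polynomial
in~$t$ of degree at most~$|V|$. For large $t$ the weights are positive and can be
normalized, so we can interpolate.

\section{Problem Statement}\label{sec:problem}

\begin{definition}
The \emph{probability evaluation problem} for a query $q$ on a family $\I$ takes
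as input $I\in\I$ and a rational probability for each fact of~$I$. It asks for the
probability that $J\models q$, where $J\subseteq I$ keeps each fact independently
with its probability.
\end{definition}

Both $q$ and $\I$ are fixed. Following~\cite{ABS16}, we call $\I$
\emph{treewidth-constructible} if, given $t$ in unary, we can compute in
polynomial time an instance of~$\I$ of treewidth at least~$t$, whenever there is
one.

We now define the parameter that replaces treewidth. Fix a monotone FO query~$q$,
a degree bound~$\Delta$, and $m\geq1$ as in Lemma~\ref{lem:models}. Until the end
of Section~\ref{sec:dicho}, all instances have degree at most~$\Delta$, and
constants may depend on $\sigma$, $q$ and~$\Delta$.

A \emph{pattern} is the isomorphism type of a nonempty connected instance with at
most $m$ facts. An \emph{occurrence} is a subinstance whose type is a pattern. A
pattern is \emph{frequent} in~$I$ if it has $\theta$ pairwise disjoint occurrences
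in~$I$, where $\theta$ is a constant given in Section~\ref{sec:terms}. Let
$\Pat(I)$ be the set of frequent patterns. For a set $\E$ of patterns, let
$\langle\E\rangle$ be the disjoint union of $m$ copies of each of them. For
$\D\subseteq\Pat(I)$ and $J\subseteq I$, we put
\begin{equation}\label{eq:term}
f_\D(J)=\sum_{\D\subseteq\E\subseteq\Pat(I)}(-1)^{|\E\setminus\D|}\,
\big[\,J\sqcup\langle\E\rangle\not\models q\,\big],
\end{equation}
where the bracket is $1$ if the statement holds and $0$ otherwise. By M\"obius
inversion,
\begin{equation}\label{eq:sum}
[\,J\not\models q\,]=\sum_{\D\subseteq\Pat(I)}f_\D(J).
\end{equation}
The term $f_\D$ describes the situation where the patterns of $\D$ are available
for free, while the other frequent patterns must be almost absent from~$J$.

\begin{definition}
A set $\D\subseteq\Pat(I)$ is \emph{active} in~$I$ if $f_\D(J)\neq0$ for some
$J\subseteq I$. The occurrences of the patterns of $\Pat(I)\setminus\D$ are
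\emph{forbidden} for~$\D$. Let $C_\D(I)$ be the clutter, on the facts of~$I$, of
the inclusion-minimal forbidden occurrences. The \emph{$q$-treewidth} of~$I$ is
\[
\tw_q(I)=\max\{\tw(C_\D(I)) : \D\text{ is active in }I\}.
\]
A family is \emph{$q$-constructible} if it satisfies the definition of
treewidth-constructibility with $\tw_q$ in place of~$\tw$.
\end{definition}

For connected queries, this definition takes a simpler form.

\begin{proposition}\label{prp:connected}
If $q$ is connected, then exactly one set $\D$ is active, and $C_\D(I)$ consists
of the minimal matches whose pattern is frequent. Hence
$\tw_q(I)\leq\tw(L_q(I))\leq\tw_q(I)+O(1)$.
\end{proposition}

\begin{proof}
Let $\D_0$ be the set of frequent patterns that do not satisfy~$q$. The bracket
in~\eqref{eq:term} equals $[J\not\models q]\cdot[\E\subseteq\D_0]$, so
$f_\D(J)=[J\not\models q]\cdot[\D=\D_0]$. An occurrence forbidden for $\D_0$
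contains a minimal match, which is also frequent and thus forbidden. This gives
the description of the clutter. Finally, the occurrences of non-frequent patterns
cover $O(1)$ facts. Indeed, a maximal disjoint family of occurrences of such a
pattern has fewer than $\theta$ members, every occurrence meets one of them, and
the degree is bounded.
\end{proof}

\section{The Joint Dichotomy}\label{sec:dicho}

Our \emph{first main result} is the following.

\begin{theorem}\label{thm:main}
Let $q$ be a monotone FO query on any signature, and let $\I$ be a family of
instances of degree at most~$\Delta$.
\begin{itemize}
\item If $\tw_q$ is bounded on~$\I$, then probability evaluation for $q$ on $\I$
  is in polynomial time.
\item If $\tw_q$ is unbounded on~$\I$ and $\I$ is $q$-constructible, then it is
  \#P-hard under ZPP reductions.
\end{itemize}
\end{theorem}

It follows directly from a statement about individual instances.

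\begin{theorem}\label{thm:single}
For every monotone FO query $q$ and every $\Delta$, there is $c$ such that the
following holds for instances $I$ of degree at most~$\Delta$.
\begin{enumerate}
\item The probability of $q$ on $I$ can be computed in time $2^{O(\tw_q(I))}$
  times a polynomial in the input size.
\item There is a ZPP algorithm which, given a planar cubic graph $H$ and $I$ with
  $\tw_q(I)\geq|V(H)|^c$, counts the matchings of~$H$ using an oracle for the
  probability of $q$ on~$I$.
\end{enumerate}
\end{theorem}

This also classifies the families that are not constructible, under a non-uniform
hypothesis.

\begin{corollary}\label{cor:quasi}
Assume that, for some $\varepsilon>0$ and all large even~$N$, counting the
matchings of planar cubic graphs with $N$ vertices requires Boolean circuits of
size $2^{N^\varepsilon}$. Let $q$ be a monotone FO query and $\I$ any family of
bounded degree. Then probability evaluation for $q$ on $\I$ is in quasi-polynomial
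time if and only if $\tw_q(I)$ is polylogarithmic in~$|I|$ on~$\I$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:single}(1). For the other, suppose that
evaluation takes time $2^{O((\log n)^e)}$, with $e\geq1$, and that for every $j$
there are arbitrarily large $I\in\I$ with $\tw_q(I)\geq(\log|I|)^j$. Let $N$ be
the largest even integer with $N^c\leq\tw_q(I)$. In
Theorem~\ref{thm:single}(2), hard-wire~$I$, replace the oracle by the algorithm,
and fix the random bits after amplification. We obtain circuits of size
$2^{O(N^{ce/j})}$ for graphs with $N$ vertices. For large $j$, this contradicts
the assumption.
\end{proof}

The lower bound in Theorem~\ref{thm:single} relies on the following result, which
we prove in Section~\ref{sec:hard}.

\begin{theorem}\label{thm:clutter}
For every $k$ there are a constant $c$ and a ZPP algorithm which, given a planar
cubic graph $H$ and a $k$-bounded clutter $C$ with $\tw(C)\geq|V(H)|^c$, counts
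the matchings of~$H$ using a probability oracle for~$C$.
\end{theorem}

In the rest of this section we prove Theorem~\ref{thm:single}, assuming
Theorem~\ref{thm:clutter}.

\subsection{The Terms of the Expansion}\label{sec:terms}

Let $c_0$ be $m$ times the number of isomorphism types of instances with at most
$m$ facts. As the degree is bounded, there is a constant $c_1$ such that any set
of more than $c_1$ occurrences in an instance includes $m(r+1)$ pairwise disjoint
occurrences of a same pattern. With $p$ the number of patterns, we set
\[
\theta=1+r(c_0+mc_1)+rm^2p .
\]
We call an occurrence \emph{rare} if its pattern is not frequent in~$I$. As seen
in the proof of Proposition~\ref{prp:connected}, the set $I_{\mathrm{rare}}$ of
facts that lie in rare occurrences has constant size.

\begin{lemma}\label{lem:terms}
Let $\D\subseteq\Pat(I)$ and $J\subseteq I$.
\begin{enumerate}
\item[(a)] There is $J_0\subseteq J$ with $|J_0|\leq c_0$ such that
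  $f_\D(J')=f_\D(J)$ whenever $J_0\subseteq J'\subseteq J$.
\item[(b)] If $J'\subseteq J$ contains all forbidden and all rare occurrences
  of~$J$, then $f_\D(J')=f_\D(J)$.
\item[(c)] If $J$ contains more than $c_1$ forbidden occurrences, then
  $f_\D(J)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The instance $J\sqcup\langle\E\rangle$ satisfies $q$ if and only if it contains a
minimal model~$M$. Such a model has at most $m$ facts, so it has at most $m$
connected components, each of which is an occurrence.

(a) Let $J_0$ be the union of one subinstance of~$J$ of each isomorphism type with
at most $m$ facts that appears in~$J$. The part of~$M$ that lies in $J$ can be
replaced by its copy in~$J_0$.

(b) A component of~$M$ that lies in $J$ but not in $J'$ has its pattern in
$\D\subseteq\E$. One of the $m$ copies of this pattern in $\langle\E\rangle$ meets
no other component of~$M$, and we can move the component there. Repeating this
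gives a model in $J'\sqcup\langle\E\rangle$.

(c) Some $P\in\Pat(I)\setminus\D$ has $m(r+1)$ disjoint occurrences in~$J$. As $M$
has at most $mr$ elements, it misses $m$ of them, which can replace
$\langle\{P\}\rangle$. Thus adding $P$ to $\E$ does not change the bracket
in~\eqref{eq:term}, and the terms cancel in pairs.
\end{proof}

By (a), the active sets are determined by $\Pat(I)$ and by the isomorphism types
of the subinstances of~$I$ with at most $c_0$ facts. In particular, they can be
computed in polynomial time.

\subsection{Upper and Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:single}(1)]
By~\eqref{eq:sum}, it suffices to compute the expectation of $f_\D(J)$ for each
active~$\D$. Let $S(J)$ be the union of the forbidden occurrences of~$J$. By
Lemma~\ref{lem:terms}(c), only the values $S$ of $S(J)$ with $|S|\leq mc_1$
contribute. We enumerate these polynomially many sets.

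For each $S$, let $N$ be the union of $I_{\mathrm{rare}}$ and of all occurrences
in~$I$ that share a fact with~$S$. This set contains $S$ and has constant size. We
have $S(J)=S$ if and only if:
\begin{enumerate}
\item[(i)] $S(J\cap N)=S$; and
\item[(ii)] every clause of $C_\D(I)$ contained in $J$ is contained in~$S$.
\end{enumerate}
These conditions are clearly necessary. Conversely, every forbidden occurrence
of~$J$ contains a clause. By (ii) it then shares a fact with~$S$, so it lies
in~$N$, and (i) applies.

We enumerate the values of $J\cap N$ that satisfy (i). When (ii) holds, we have
$f_\D(J)=f_\D(J\cap N)$ by Lemma~\ref{lem:terms}(b). It remains to compute the
probability that $J\cap N$ has the chosen value and (ii) holds. This is a value
$Z(C,w)$, where $C$ is a subfamily of $C_\D(I)$. It can be computed in time
$2^{O(\tw(C))}$ times a polynomial, by dynamic programming~\cite{SS10} on an
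approximate tree decomposition~\cite{Kor21}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(2)]
Let $\D$ be active with $\tw(C_\D(I))=\tw_q(I)$. There are constantly many
candidates and we can try them all, because the algorithm of
Section~\ref{sec:hard} checks the structures that it extracts and can only report
failure on a wrong candidate.

Among the $J\subseteq I$ with $f_\D(J)\neq0$, choose one, $J_0$, with the largest
number of forbidden occurrences. By Lemma~\ref{lem:terms}(a) and (c), we may take
$|J_0|\leq c_0+mc_1$, so we can find $J_0$ by enumeration. By the choice
of~$\theta$, we can greedily find in $I$ a copy of $\langle\Pat(I)\rangle$
disjoint from~$J_0$. Obtain $I'$ from~$I$ by deleting $I_{\mathrm{rare}}$ and all
facts that share an element with $J_0$ or with this copy.

Let $J\subseteq I'$. If $J$ contains a forbidden occurrence, then
$f_\D(J_0\cup J)=0$ by the choice of~$J_0$. Otherwise
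$f_\D(J_0\cup J)=f_\D(J_0)$ by Lemma~\ref{lem:terms}(b). Writing
$C=C_\D(I)[I']$, we obtain, for any probabilities on~$I'$,
\[
f_\D(J_0)\cdot\Pr[J\text{ contains no clause of }C]
=\sum_{\D\subseteq\E\subseteq\Pat(I)}(-1)^{|\E\setminus\D|}
\Pr[J_0\sqcup\langle\E\rangle\sqcup J\not\models q].
\]
Each probability on the right takes one oracle call on~$I$: give probability $1$
to $J_0$ and to the copy of $\langle\E\rangle$, and probability $0$ to the other
facts outside~$I'$. As $f_\D(J_0)\neq0$, we have a probability oracle for~$C$.

The clutter $C$ is $k$-bounded for a constant~$k$. It was obtained from $C_\D(I)$
by deleting constantly many variables and clauses, so
$\tw(C)\geq\tw_q(I)-O(1)$. We conclude by Theorem~\ref{thm:clutter}.
\end{proof}

\section{Hardness for Monotone Formulae}\label{sec:hard}

This section proves Theorem~\ref{thm:clutter} in three steps. We first set
variables to false until the formula has the shape of a subdivision of~$H$. We
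then fix further variables, so that each edge of~$H$ behaves as a product of
$2\times2$ matrices. Last, we choose weights that make the resulting network count
matchings.

Fix a $k$-bounded clutter $C$ on~$V$. For $U\subseteq V$, let $G_U$ be the primal
graph of~$C[U]$. It has degree at most~$k^2$. It need not be an induced subgraph
of~$G_V$, since deleting a variable deletes all its clauses. We call a nonempty
set $Q\subseteq V$ \emph{connected} if $G_Q$ is connected. If $Q$ is connected,
$x\in Q$ and $|Q|\geq t$, then we can \emph{shrink} $Q$ to a connected subset that
contains $x$ and has between $t$ and $t+k$ variables: start from $x$ and add one
clause at a time.

\subsection{Extracting a Subdivision}\label{sec:thin}

A subdivision of~$H$ in $G_V$ is not enough for us. To keep one of its edges we
must keep a whole clause, and the variables kept in this way may form unwanted
clauses between different paths. To remove these, we rely on the shape of minimal
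connected sets.

\begin{lemma}\label{lem:tripod}
Let $D$ be an inclusion-minimal connected set containing three variables
$y_1,y_2,y_3$, not necessarily distinct. Let $d$ be the distance in~$G_D$, let
$\lambda_1=\frac12(d(y_1,y_2)+d(y_1,y_3)-d(y_2,y_3))$, and define
$\lambda_2,\lambda_3$ symmetrically. For an integer $0\leq j<\lambda_i-1$, let
\emph{level $j$ of leg~$i$} be the set of variables at distance $j$ from~$y_i$.
Then:
\begin{enumerate}
\item[(a)] each level has between $1$ and $2k$ variables;
\item[(b)] at most $8k$ variables of~$D$ lie in no level;
\item[(c)] a connected set $Q\subseteq D$ that meets levels $j<j'$ of a leg
  contains levels $j+2,\dots,j'-2$ of this leg.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a shortest path from $y_1$ to~$y_2$. It has length
$\ell=\lambda_1+\lambda_2$. Choose clauses $e_1,\dots,e_\ell$ of $C[D]$ that
contain its successive edges, let $e_0=\{y_1\}$, and let
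$D_{12}=e_0\cup\dots\cup e_\ell$. A variable of~$e_h$ is at distance $h-1$ or $h$
from~$y_1$, and at distance at most $\ell-h+1$ from~$y_2$. Define $D_{23}$ in the
same way. By minimality, $D=D_{12}\cup D_{23}$.

By the triangle inequality, each vertex of a shortest path from $y_2$ to $y_3$ is
at distance at least $\lambda_1$ from~$y_1$. So $D_{23}$ meets no level of
leg~$1$, and level $j$ of this leg is contained in $e_j\cup e_{j+1}$. It contains
a vertex of the first path. This proves (a) for leg~$1$.

For (c) on leg~$1$, the set
\[
(e_0\cup\dots\cup e_{j+1})\cup Q\cup(e_{j'}\cup\dots\cup e_\ell)\cup D_{23}
\]
is connected and contains $y_1,y_2,y_3$, so it equals~$D$. Among its four parts,
only $Q$ can meet levels $j+2,\dots,j'-2$. The other legs are symmetric.

For (b), if a variable of~$e_h$ lies in no level of legs $1$ and~$2$, then
$\lambda_1-1\leq h\leq\lambda_1+2$. This leaves at most $4k$ variables
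in~$D_{12}$, and likewise in~$D_{23}$.
\end{proof}

We now state the property that we need, in a form that survives the deletion of
variables. Let
\[
a=20k,\qquad b=8k+6k(2a+5).
\]

\begin{definition}
A variable $s\in U$ is a \emph{gate} of~$U$ if there are no three pairwise
disjoint connected subsets of~$U$ that each have at least $a$ variables and
contain a neighbor of~$s$ in~$G_U$. The set $U$ is \emph{thin at} $v\in V$ if
every connected $Q\subseteq U$ with $v\in Q$ and $|Q|\geq b$ contains a gate
of~$U$ together with its whole ball of radius $a$ in~$G_U$.
\end{definition}

If $U'\subseteq U$, a gate of~$U$ that lies in $U'$ is a gate of~$U'$, and its
ball can only become smaller. Hence, if $U$ is thin at~$v$, so is~$U'$.

\begin{lemma}\label{lem:thin}
There are a constant $c'$, depending on~$k$, and a ZPP algorithm which, given
$t\geq3$ and $C$ with $\tw(C)\geq t^{c'}$, finds a set $U$ with $\tw(G_U)\geq t$
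that is thin at every variable.
\end{lemma}

\begin{proof}
Let $\rho=a+b+2k+3$. Greedily color $V$ with constantly many colors so that
distinct variables of the same color are at distance more than $2\rho$ in~$G_V$.
Starting from $U=V$, we perform one round per color. A round replaces $U$ by a
subset $U'$ that is thin at all variables of this color, and it achieves
$\tw(G_{U'})\geq t'$ provided that $\tw(G_U)$ is at least a fixed polynomial
in~$t'$. As thinness is inherited by subsets and the number of rounds is constant,
this suffices.

\emph{The round.} For each $v\in U$ of the current color, let $B_v$ be its ball of
radius $\rho$ in~$G_U$. These balls are disjoint and have constant size. They are
connected sets: a clause that contains an edge of a shortest path from~$v$ has no
variable farther from $v$ than the far end of that edge. Contract each ball to a
vertex, which changes the treewidth by at most a constant factor. By
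Lemma~\ref{lem:extract}, find a subdivision $W$ of the wall $W_{t'}$ in the
contracted graph.

For each edge of~$W$, choose an edge of~$G_U$ that gives rise to it, and a clause
of $C[U]$ containing that edge. If $B_v$ is a vertex of~$W$, the chosen edges have
at most three endpoints in~$B_v$. Let $D_v\subseteq B_v$ be a minimal connected
set containing them. Otherwise let $D_v=\emptyset$. Let $U'$ be the union of the
chosen clauses and of the sets~$D_v$. Contracting the $D_v$ shows that $W$ is a
minor of~$G_{U'}$, so $\tw(G_{U'})\geq t'$.

\emph{Thinness.} Fix $v\in U'$ of the current color. Every chosen clause has a
variable outside~$B_v$. Hence all variables of~$U'$ at distance less than $\rho$
from~$v$ in $G_U$ belong to~$D_v$. By the choice of~$\rho$, all sets, paths and
clauses in the argument below lie within this distance. We can therefore argue
in~$D_v$ and use Lemma~\ref{lem:tripod}.

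Let $Q\subseteq U'$ be connected, with $v\in Q$ and $|Q|\geq b$. Shrink it to at
most $b+k$ variables. By parts (a) and (b) of Lemma~\ref{lem:tripod}, $Q$ meets at
least $2a+5$ levels of some leg. By part (c), it contains levels $j-a,\dots,j+a$
of this leg, for some~$j$. Pick $s$ in level~$j$. The ball of radius $a$ around
$s$ lies in these levels, hence in~$Q$.

It remains to see that $s$ is a gate of~$U'$. Let $Q'\subseteq U'$ be a connected
set with at least $a$ variables that contains a neighbor of~$s$. Shrink it around
this neighbor to at most $a+k$ variables. Levels $j-4,\dots,j+4$ have at most
$18k<a$ variables in total, so $Q'$ meets level $j-5$ or level $j+5$. It also
meets one of the levels $j-1,j,j+1$. By part (c), it contains all of level $j-3$
or all of level $j+3$. Three such sets cannot be pairwise disjoint.
\end{proof}

\paragraph*{The skeleton}
Take $U$ as in Lemma~\ref{lem:thin}, with $t$ a sufficiently large polynomial
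in~$|V(H)|$. Let $S$ be a maximal set of gates of~$U$ that are pairwise at
distance more than~$a$ in~$G_U$. We can compute $S$ in polynomial time, since by
shrinking it suffices to test sets of constant size.

Call the connected components of $G_{U\setminus S}$ \emph{cells}. Each cell has
fewer than $b$ variables. Otherwise it would contain the ball of radius $a$ around
a gate, and this ball meets $S$ by maximality. Each clause of $C[U]$ either lies
within a cell or contains exactly one gate of~$S$.

The \emph{skeleton} is the bipartite graph that joins $s\in S$ to each cell
containing a neighbor of~$s$. Given a tree decomposition of the skeleton, replace
each cell by its variables, and each gate by itself and its neighbors. This gives
a tree decomposition of~$G_U$. Hence the skeleton has treewidth $\Omega(t)$. A
cell adjacent to two gates of~$S$ has at least $a$ variables, so by the definition
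of gates:
\begin{quote}
$(*)$\quad each $s\in S$ is adjacent to at most two cells that have degree at
least $2$ in the skeleton.
\end{quote}

Replace each edge of~$H$ by a path of length~$30$, and use
Lemma~\ref{lem:extract} to find a subdivision of the resulting graph in the
skeleton. Call its gates and cells \emph{used}. By $(*)$, each used gate is
adjacent to exactly two used cells, and every other cell adjacent to it is
adjacent to no other gate. We call these other cells \emph{pendant}. The vertices
of~$H$ are thus represented by cells, which we call \emph{forks}. The other used
cells are \emph{links}. A fork is adjacent to three used gates and a link to two.
Each edge of~$H$ is represented by a path with at least $13$ links.

We keep the used gates and all cells adjacent to them, and set all other variables
to false. This preserves all clauses of $C[U]$ that contain a used gate or lie
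within a kept cell. From now on, ``gate'' means used gate.

\subsection{Two-State Wires}\label{sec:wires}

Setting a gate to false cuts its path, but setting it to true need not. We now
find variables that cut the path for both of their values.

Setting a variable to false deletes its clauses. Setting it to true removes it
from its clauses, after which we discard the clauses that are not minimal. We only
do this if no clause becomes empty. Neither operation adds edges to the primal
graph, and both are simulated by the weights $(1,0)$ and $(0,1)$.

Let $K$ be a link with gates $s,s'$. A \emph{crossing} of~$K$ is a path from $s$
to $s'$ in the current primal graph whose inner vertices lie in~$K$. Initially $K$
has a crossing. A variable of~$K$ is \emph{deep} if it is at distance at least $3$
from $s$ and $s'$ in~$G_U$. Every crossing contains a deep variable. A clause that
contains a deep variable lies within $K$ and contains no neighbor of $s$ or~$s'$.
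So setting a deep variable only changes or discards clauses that lie within~$K$.

In each link, we repeatedly set a deep variable to false or true, as long as this
can be done while preserving a crossing. We then choose a deep variable $v_K$ on a
shortest crossing, and call it the \emph{port} of~$K$. It can be set to either
value: it has a neighbor, so $\{v_K\}$ is not a clause. By construction, both
values destroy all crossings of~$K$. Let $C_1$ be the resulting clutter, in which
the ports have not been set.

\paragraph*{Factorization}
Set each port $v_K$ to a value $\xi_K\in\{0,1\}$. The remaining variables of~$K$
split into two \emph{sides}, which depend only on~$\xi_K$. The side of~$s$
consists of the variables reachable from $s$ through~$K$, and the side of~$s'$
consists of the others. As there is no crossing, no clause meets both sides, and a
clause containing $s$ or $s'$ meets $K$ only in the side of that gate. The clutter
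therefore splits into \emph{parts} with disjoint variables:
\begin{itemize}
\item for each gate between two links: this gate, its pendant cells, and its sides
  in the two links;
\item for each fork: this fork, its three gates, their pendant cells, and their
  sides in the three adjacent links.
\end{itemize}
Give each variable $v$ other than a port the weights $(1-p_v,p_v)$, with
$0<p_v<1$. The value of~$Z$ on a part is then positive, and depends only on the
values of the two or three ports next to it. This defines a $2\times2$ matrix
$M_s$ for each gate $s$ between two links, and a $2\times2\times2$ tensor $T_F$
for each fork~$F$. We see $T_F$ as a trilinear form on~$\mathbb{Q}^2$. All these
can be computed, as the parts have constant size. For any weights $w_K$ on the
ports,
\begin{equation}\label{eq:network}
Z(C_1,w)=\sum_{\xi}\;\prod_K w_K(\xi_K)\;\prod_s M_s(\xi)\;\prod_F T_F(\xi),
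\end{equation}
where each factor reads the relevant coordinates of~$\xi$.

We must show that these matrices and tensors are not degenerate. The next lemma is
known (see~\cite{KS21}); we include its short proof.

\begin{lemma}\label{lem:det}
Let $P$ be the probability that no clause of a clutter is true, as a polynomial in
the probabilities $p_u$ of the variables. Let $v\neq v'$ be in the same component
of the primal graph, and let $P_{ij}$ be obtained by substituting $p_v=i$ and
$p_{v'}=j$. Then $P_{00}P_{11}-P_{01}P_{10}$ is not the zero polynomial.
\end{lemma}

\begin{proof}
As $P$ is multilinear, its irreducible factors use disjoint sets of variables. The
clauses are the minimal sets at whose indicator vector $P$ vanishes. So each
clause is contained in the variables of one factor, and some factor $P'$ involves
both $p_v$ and~$p_{v'}$. If the determinant were zero, we would have
$P\cdot P_{00}=P|_{p_v=0}\cdot P|_{p_{v'}=0}$. Then $P'$ would divide one of the
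two polynomials on the right. This is impossible, because they are nonzero and
each omits one of $p_v,p_{v'}$.
\end{proof}

\begin{lemma}\label{lem:generic}
We can find in ZPP probabilities $p_v$ such that every $M_s$ is invertible,
together with vectors $y,z\in\mathbb{Q}^2$ for each fork~$F$ such that the
matrices $T_F(\cdot,y,\cdot)$ and $T_F(\cdot,\cdot,z)$ are invertible.
\end{lemma}

\begin{proof}
Consider one part. Let $C_2$ be the restriction of~$C_1$ to the gates of this part
and all cells adjacent to them. We claim that the two or three ports of~$C_2$ are
in the same component. Let $K$ be a link whose gate $s$ is in the part, and let
$s'$ be its other gate. Follow the chosen shortest crossing from $s$ to~$v_K$. No
edge on the way lies in a clause with~$s'$, since the crossing could then be
shortened. So $v_K$ is connected to $s$ in~$C_2$. If the part has three gates,
they are connected through the fork. This proves the claim.

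Once its ports are set, $C_2$ splits into the part and the far sides of its links.
The far side of a link $K$ contributes a positive factor that depends only
on~$\xi_K$. So the matrix or tensor of~$C_2$, indexed by its ports, equals $M_s$
or $T_F$ up to positive diagonal scalings.

Apply Lemma~\ref{lem:det} to each $C_2$ and each pair of its ports. We get
polynomially many nonzero polynomials of constant degree. Draw the probabilities
of all variables, including the ports, from a large enough subset of $(0,1)$ of
polynomial size. By the Schwartz--Zippel lemma, with probability at least $1/2$
none of these polynomials vanishes, and we can check this. Then every $M_s$ is
invertible. For a fork, we take as $y$ and $z$ the vectors $(1-p_v,p_v)$ of its
second and third ports, multiplied by the corresponding scalings.
\end{proof}

From now on the probabilities of all variables other than the ports are fixed. The
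weights of the ports remain free.

\subsection{Counting Matchings}

Let $e$ be an edge of~$H$, with links $K_0,\dots,K_\ell$, where $\ell\geq12$. Let
$M_1,\dots,M_\ell$ be the matrices of the gates between them, and put
$\Lambda_i=\diag(w_{K_i}(0),w_{K_i}(1))$. Summing over the inner ports
in~\eqref{eq:network}, we see that $e$ joins its two forks by the matrix
\[
B_e=\Lambda_0M_1\Lambda_1\cdots M_\ell\Lambda_\ell .
\]

\begin{lemma}\label{lem:matrix}
Let $M_1,\dots,M_\ell$ be invertible rational $2\times2$ matrices with positive
entries, with $\ell\geq12$. Given any invertible rational matrix~$B$, we can
compute in polynomial time rational diagonal matrices $\Lambda_i$ such that
$\Lambda_0M_1\Lambda_1\cdots M_\ell\Lambda_\ell=B$.
\end{lemma}

\begin{proof}
Call a matrix a \emph{shear} if it is invertible and triangular (upper or lower)
but not diagonal. Consider two consecutive matrices $M,M'$. The entry $(i,j)$ of
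$M\diag(1,t)M'$ vanishes exactly when $t=-\mu_i\nu_j$, where
$\mu_i=M_{i0}/M_{i1}$ and $\nu_j=M'_{0j}/M'_{1j}$. These numbers are positive,
with $\mu_0\neq\mu_1$ and $\nu_0\neq\nu_1$. So the only possible coincidences
between the four values of~$t$ are $\mu_0\nu_0=\mu_1\nu_1$ and
$\mu_0\nu_1=\mu_1\nu_0$, and they cannot both occur.

Hence either each off-diagonal entry, or each diagonal entry, can be made the only
zero entry. Diagonal matrices on the left and right then give the three other
entries any nonzero values. Thus there is a permutation matrix $\Pi$ such that,
for every shear~$A$, we can write $A\Pi$ as $\Lambda M\Lambda'M'\Lambda''$.

Apply this to the first six pairs of matrices, and use the identity for the
remaining diagonal matrices. Conjugation by a permutation matrix preserves shears.
So we can obtain $A_1\cdots A_6N$ for any shears $A_1,\dots,A_6$, where $N$ is a
fixed invertible matrix. By Gaussian elimination, $BN^{-1}$ is a product of three
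triangular matrices. Each invertible triangular matrix $A$ is a product of two
shears: write $A=E(E^{-1}A)$, where $E$ has the same triangular shape, unit
diagonal, and off-diagonal entry $1$ or~$2$. For at least one of these two
choices, $E^{-1}A$ is not diagonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clutter}]
We build $C_1$ as above. Let $F$ be a fork, and take $y,z$ from
Lemma~\ref{lem:generic}. The linear form $T_F(\cdot,y,z)$ is nonzero. Choose
$x\neq0$ in its kernel. By Lemma~\ref{lem:generic}, the forms $T_F(x,\cdot,z)$ and
$T_F(x,y,\cdot)$ are nonzero too. So there are vectors $x',y',z'$ with
\[
T_F(x,y,z)=0,\qquad T_F(x',y,z)=T_F(x,y',z)=T_F(x,y,z')=1 .
\]
Let $\varepsilon$ be a parameter. To the first edge $e$ at~$F$ we attach the
vectors
\[
u^{F,e}_0=x+\tfrac{\varepsilon}{3}x',\qquad u^{F,e}_1=\varepsilon x' .
\]
They are linearly independent when $\varepsilon\neq0$. We do the same with $y,y'$
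and $z,z'$ for the second and third edges $e',e''$. By trilinearity,
\begin{equation}\label{eq:vertex}
T_F\big(u^{F,e}_i,u^{F,e'}_j,u^{F,e''}_l\big)\equiv
\varepsilon\cdot[\,i+j+l\leq1\,]\pmod{\varepsilon^2}.
\end{equation}

For each edge $e$, between forks $F$ and~$F'$, use Lemma~\ref{lem:matrix} to
choose the weights of its ports so that
\[
B_e=u^{F,e}_0\big(u^{F',e}_0\big)^{\top}+u^{F,e}_1\big(u^{F',e}_1\big)^{\top}.
\]
This matrix is invertible when $\varepsilon\neq0$. Expanding every $B_e$ turns
\eqref{eq:network} into a sum over the sets of edges of~$H$: an edge carries the
index $1$ at both ends if it is in the set, and $0$ otherwise. The summand is the
product, over all forks, of the left-hand side of~\eqref{eq:vertex}.

So $Z(C_1,w)$ is a polynomial in $\varepsilon$ of degree at most $3|V(H)|$.
By~\eqref{eq:vertex}, its coefficient of $\varepsilon^{|V(H)|}$ is the number of
edge sets with at most one edge at each vertex, i.e., the number of matchings
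of~$H$. We evaluate it at $\varepsilon=1,\dots,3|V(H)|+1$ and interpolate. Each
value is $Z(C,w')$ for rational weights $w'$ of polynomial size, so we can compute
it with the probability oracle.
\end{proof}

\section{A Meta-Dichotomy}\label{sec:meta}

We now ask for which queries bounded treewidth is necessary. In this section the
signature has arity two, and the families may have unbounded degree.

We recall a definition from~\cite{ABS16}. A \emph{line} is an instance whose
Gaifman graph is a path, and which consists of exactly one binary fact for each
edge. A \ucqneq{} $q$ is \emph{intricate} if, in every line with $2|q|+2$ facts,
some minimal match contains the two middle facts. Our \emph{second main result} is
the following.

\begin{theorem}\label{thm:meta}
For every monotone FO query $q$ on an arity-two signature, one of the following
holds:
\begin{itemize}
\item probability evaluation for $q$ is \#P-hard under ZPP reductions on
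  \emph{every} treewidth-constructible family of unbounded treewidth;
\item it is in polynomial time on \emph{some} treewidth-constructible family of
  unbounded treewidth.
\end{itemize}
Given a \ucqneq{}, we can compute a case that holds. For a connected \ucqneq{},
the first case holds if it is intricate, and the second case holds otherwise.
\end{theorem}

We use the constants $m$, $c_0$ and $\theta$ for $\Delta=3$, with $m=|q|$ if $q$
is a \ucqneq{}. Let $g=c_0+2m+2$. The following notion extends non-intricacy to
all our queries.

\begin{definition}
A \emph{frame} is a connected instance that consists of exactly one binary fact
for each edge of its Gaifman graph, where this graph has all degrees in $\{2,3\}$,
has a vertex of degree~$3$, and has no cycle of length at most~$g$. A \emph{turn}
is a pair of distinct facts that share an element. For a frame~$B$, let $\theta B$
be the disjoint union of $\theta$ copies of~$B$. We call $B$ \emph{breakable} if,
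for every set $\D$ active in~$\theta B$, some turn is contained in no clause of
$C_\D(\theta B)$.
\end{definition}

We call an instance \emph{small} if it is connected and has at most $c_0$ facts.
We call $I$ \emph{homogeneous} if every small instance that has a copy in~$I$ has
$\theta$ pairwise disjoint copies in~$I$. For example, $\theta B$ is homogeneous.
As $\theta>2c_0$, an instance with at most $c_0$ facts embeds in a homogeneous
instance as soon as each of its components does. By Lemma~\ref{lem:terms}(a), we
deduce:
\begin{quote}
$(**)$\quad two homogeneous instances that contain copies of the same small
instances have the same frequent patterns and the same active sets.
\end{quote}
Note also that, once the frequent patterns and $\D$ are fixed, whether an
occurrence is a clause depends only on its pattern.

\begin{lemma}\label{lem:breakable}
If some frame is breakable, then the second case of Theorem~\ref{thm:meta} holds.
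\end{lemma}

\begin{proof}
Let $B$ be breakable, and let $z$ be an element of degree~$3$. In a connected
graph of minimum degree at least $2$ that is not a cycle, any directed edge can be
reached from any other by a non-backtracking walk (see, e.g.,~\cite{KoSu00}). So,
for each ordered pair of facts at~$z$, we can fix a non-backtracking walk from $z$
to~$z$ that starts with the first fact, ends with the second, and goes through
every turn of~$B$.

Take the wall $W_t$. At each vertex, assign the incident edges injectively to the
three facts at~$z$. Replace each edge by a fresh line that copies the walk for the
two facts assigned at its ends. This gives an instance $I_t$ of treewidth at
least~$t$. It has a homomorphism to~$B$ that maps paths to non-backtracking walks.
As $B$ has no short cycles, this homomorphism is injective on every small
subinstance.

Let $I'_t=I_t\sqcup\theta B$. By $(**)$, it has the same frequent patterns and
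active sets as~$\theta B$. Let $\D$ be active. Each of the lines of~$I_t$ has an
inner element whose two facts lie in no common clause of $C_\D(I'_t)$. Split one
such element per line into two, one for each of its facts. Every clause remains
connected, and the instance falls into components of constant size. So
$\tw_q(I'_t)$ is bounded, and Theorem~\ref{thm:main} applies to the family of
the~$I'_t$.
\end{proof}

\begin{lemma}\label{lem:unbreakable}
If no frame is breakable, then the first case of Theorem~\ref{thm:meta} holds.
\end{lemma}

\begin{proof}
Given a planar cubic graph~$H$, construct an instance $I$ of the family whose
treewidth is a sufficiently large polynomial in~$|V(H)|$. Apply
Lemma~\ref{lem:extract} to find, in its Gaifman graph, a subdivision of a wall
whose edges have been subdivided $g$ times. Keeping one fact per edge gives a
frame $W\subseteq I$ of large treewidth.

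If $W$ is not homogeneous, some small instance has a copy in~$W$ but fewer than
$\theta$ disjoint copies. Delete all its copies. This removes $O(1)$ facts, so we
can extract a new frame from the rest, with a polynomial loss in treewidth. Each
repetition eliminates a small instance for good. After constantly many steps, we
reach a homogeneous frame~$W$ whose treewidth is still a large polynomial
in~$|V(H)|$.

By $(**)$, the instances $W$ and $\theta W$ have the same frequent patterns and
active sets. As $W$ is not breakable, there is an active $\D$ such that every turn
lies in a clause of $C_\D(W)$. The primal graph of this clutter contains the line
graph of~$W$, so $\tw_q(W)+1\geq(\tw(W)+1)/2$. We apply
Theorem~\ref{thm:single}(2) to~$W$, giving probability $0$ to the other facts
of~$I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
The two lemmas give the alternative.

Let $q$ be a connected \ucqneq{}. If $q$ is intricate, every turn of a frame is
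the middle of a line with $2|q|+2$ facts, so it lies in a minimal match. By
Proposition~\ref{prp:connected}, no frame is breakable. If $q$ is not intricate,
\cite[Theorem~8.7]{ABS16} gives a treewidth-constructible family of unbounded
treewidth on which OBDDs for $q$ can be computed in polynomial time. Probability
evaluation is then tractable on this family.

For the effectiveness claim, it suffices to bound the size of a smallest breakable
frame. Let $B$ be breakable. Mark one copy of each small instance that appears
in~$B$, and, for each active set, one turn that lies in no clause. Join the marked
pieces by paths of~$B$, and prolong each dead end until it meets what has already
been built. If the result is a cycle, add one more fact incident to it and prolong
again. This gives a frame $B'\subseteq B$ with a computably bounded number of
elements of degree~$3$.

Next, consider a long path of~$B'$ whose facts are unmarked and whose elements
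have degree~$2$. It contains two disjoint, identically labeled stretches of $g+1$
facts. We cut out everything from the start of the first stretch to the start of
the second, which again yields a frame. None of these steps changes which small
instances appear, or puts a marked turn in a clause. By $(**)$, the frame stays
breakable. We end with a breakable frame of computably bounded size, and we can
enumerate all frames up to that size.
\end{proof}

The query $q_{\mathrm p}$ of~\cite{ABS16}, which asks for a path of length two, is
intricate. Theorem~\ref{thm:meta} thus contains the hardness result for matchings
of~\cite{AM22}.

\section{Connection to Safe Queries and Unfoldings}\label{sec:unfold}

We finish by comparing $q$-treewidth with the known reasons for tractability.

\paragraph*{Treewidth}
At bounded degree, we always have $\tw_q(I)=O(\tw(I)+1)$. Indeed, in a tree
decomposition of~$I$, replace each element by the facts of all occurrences that
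contain it. This gives a tree decomposition of the primal graph of every
$C_\D(I)$, and multiplies the size of bags by a constant.

\paragraph*{Cancellations}
The safe queries of~\cite{DS12} include queries whose hard terms cancel in an
inclusion--exclusion sum. The $q$-treewidth reflects this.

\begin{proposition}\label{prp:cancel}
Suppose that $[J\not\models q]=\sum_i\mu_i\,[J\not\models q_i]$ for all instances
$J$ of degree at most~$\Delta$, where the $\mu_i$ are rational and the $q_i$ are
connected queries whose minimal models have at most $m$ facts. Then
$\tw_q(I)\leq\max_i\tw(L_{q_i}(I))$ for all $I$ of degree at most~$\Delta$.
\end{proposition}

\begin{proof}
Equation~\eqref{eq:term} is linear in the bracket. So a set that is active for $q$
is active for some~$q_i$, and Proposition~\ref{prp:connected} applies.
\end{proof}

For example, let $h_0,\dots,h_3$ be the existential closures of
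\[
R(x)\land S_1(x,y),\quad S_1(x,y)\land S_2(x,y),\quad
S_2(x,y)\land S_3(x,y),\quad S_3(x,y)\land T(y).
\]
The query $(h_0\lor h_2)\land(h_0\lor h_3)\land(h_1\lor h_3)$ is
safe~\cite{DS12}. In its inclusion--exclusion expansion, the two terms for
$h_0\lor h_1\lor h_2\lor h_3$ cancel. Each remaining term omits some~$h_i$, so all
facts in a component of its lineage share an element. The $q$-treewidth of this
query is therefore less than~$\Delta$ on all instances of degree at most~$\Delta$.

\paragraph*{Unfoldings}
An \emph{unfolding} of~$I$ is an instance with a homomorphism to~$I$ that is
bijective on facts. It \emph{respects} a UCQ $q$ if the preimage of every match
satisfies~$q$. In that case, $q$ has the same lineage on both
instances~\cite[Section~9]{ABS16}. For connected UCQs at bounded degree, the
condition of Theorem~\ref{thm:main} is the one suggested in~\cite{ABS16}.

\begin{proposition}\label{prp:unfold}
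Let $q$ be a connected UCQ and $\I$ a family of bounded degree. Then $\tw_q$ is
bounded on $\I$ if and only if the instances of $\I$ have unfoldings of bounded
treewidth that respect~$q$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prp:connected}, we may replace $\tw_q(I)$ by $\tw(L_q(I))$. An
unfolding $I'$ that respects $q$ has the same lineage and no larger degree, so
$\tw(L_q(I))=O(\tw(I')+1)$.

Conversely, for each element~$x$, consider the equivalence relation on the facts
containing~$x$ that is generated by lying in a common minimal match. Split $x$
into one element per class. This gives an unfolding $I'$ in which the preimage of
each minimal match is isomorphic to it, so $I'$ respects~$q$. The facts that
contain a given element of~$I'$ are connected in the primal graph of $L_q(I)$.
Hence, in a tree decomposition of this graph, replacing each fact by its elements
in $I'$ gives a tree decomposition of~$I'$, with bags at most $r$ times larger.
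\end{proof}

With unbounded degree, there are tractable pairs that are explained neither by
safety nor by such unfoldings.

\begin{proposition}\label{prp:hubs}
The conjunctive query $q=\exists xyz\; R(x)\land T(y)\land U(z)\land S(x,y,z)$ is
unsafe. There are instances $I_n$ of size $O(n^2)$ such that every unfolding
of~$I_n$ that respects $q$ has treewidth at least~$n$, yet probability evaluation
for $q$ on the family of the~$I_n$ is in polynomial time.
\end{proposition}

\begin{proof}
The query has no self-joins and is not hierarchical, so it is unsafe~\cite{DS07}.
Our instances are modeled on the graphs of Pohoata~\cite{Pohoata14}. The elements
of $I_n$ are $a_{j,i}$, for $1\leq j\leq n$ and $0\leq i\leq n$, and
$z_1,\dots,z_n$. We put $R(a_{j,i})$ for even~$i$, $T(a_{j,i})$ for odd~$i$, and
$U(z_i)$ for $1\leq i\leq n$. For $1\leq i,j\leq n$, we add an $S$-fact on
$a_{j,i-1}$, $a_{j,i}$ and~$z_i$, ordered so that it forms a match with their
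unary facts.

Every element has exactly one unary fact, and every $S$-fact is in a match. So an
unfolding that respects $q$ splits no element. Contracting each row
$a_{j,0},\dots,a_{j,n}$ gives a $K_{n,n}$ minor, so the treewidth is at least~$n$.

For $0\leq i<i'\leq n+1$, consider the following event: the facts $U(z_h)$ with
$i<h<i'$ are present, no match uses any of them, and $U(z_{i'})$ is absent if
$i'\leq n$. Let $P(i,i')$ be its probability. Once these $U$-facts are fixed, the
rows are independent, and each is handled by dynamic programming along a path. So
we can compute $P(i,i')$ in polynomial time. The events for consecutive intervals
depend on disjoint sets of facts. Hence the probability that $q$ fails is the sum,
over all sequences $0=i_0<\dots<i_l=n+1$, of $\prod_h P(i_{h-1},i_h)$. This sum is
again computed by dynamic programming.
\end{proof}

\section{Conclusion}

For monotone FO queries on instances of bounded degree, a single parameter decides
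whether probability evaluation is tractable, under the same kind of
constructibility assumption as in~\cite{ABS16}. In this setting,
inclusion--exclusion followed by dynamic programming on tree decompositions
handles every tractable case. On arity-two signatures, the same tools determine
the monotone FO queries that are hard on all treewidth-constructible families of
unbounded treewidth.

The main open problem is the joint classification at unbounded degree. It would
have to contain the dichotomy of~\cite{DS12}, and Proposition~\ref{prp:hubs} shows
that it involves further algorithms. Dropping monotonicity also brings in other
algorithms: on planar graphs of degree at most~$3$, the probability that all
vertices have even degree can be computed by Pfaffians~\cite{Fisher66}. Finally,
our reductions are randomized, and the exponent $c$ in Theorem~\ref{thm:single}
depends on the query and on the degree. We have not tried to optimize it.

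\begin{thebibliography}{99}\small

\bibitem{ABS15} A.~Amarilli, P.~Bourhis, and P.~Senellart. Provenance circuits for
trees and treelike instances. In \emph{ICALP}, 2015.

\bibitem{ABS16} A.~Amarilli, P.~Bourhis, and P.~Senellart. Tractable lineages on
treelike instances: Limits and extensions. In \emph{PODS}, 2016.
arXiv:1604.02761.

\bibitem{ACMS20} A.~Amarilli, F.~Capelli, M.~Monet, and P.~Senellart. Connecting
knowledge compilation classes and width parameters. \emph{Theory Comput. Syst.},
64, 2020.

\bibitem{AC22} A.~Amarilli and \.I.~\.I. Ceylan. The dichotomy of evaluating
homomorphism-closed queries on probabilistic graphs. \emph{Log. Methods Comput.
Sci.}, 18(1), 2022.

\bibitem{AM22} A.~Amarilli and M.~Monet. Weighted counting of matchings in
unbounded-treewidth graph families. In \emph{MFCS}, 2022. arXiv:2205.00851.

\bibitem{ADG08} A.~Atserias, A.~Dawar, and M.~Grohe. Preservation under extensions
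on well-behaved finite structures. \emph{SIAM J. Comput.}, 38(4), 2008.

\bibitem{Backens21} M.~Backens. A full dichotomy for Holant$^c$, inspired by
quantum computation. \emph{SIAM J. Comput.}, 50(6), 2021.

\bibitem{CSH08} V.~Chandrasekaran, N.~Srebro, and P.~Harsha. Complexity of
inference in graphical models. In \emph{UAI}, 2008.

\bibitem{CC16} C.~Chekuri and J.~Chuzhoy. Polynomial bounds for the grid-minor
theorem. \emph{J. ACM}, 63(5), 2016.

\bibitem{CDM17} R.~Curticapean, H.~Dell, and D.~Marx. Homomorphisms are a good
basis for counting small subgraphs. In \emph{STOC}, 2017.

\bibitem{DS07} N.~Dalvi and D.~Suciu. Efficient query evaluation on probabilistic
databases. \emph{VLDB J.}, 16(4), 2007.

\bibitem{DS12} N.~Dalvi and D.~Suciu. The dichotomy of probabilistic inference for
unions of conjunctive queries. \emph{J. ACM}, 59(6), 2012.

\bibitem{DVC00} W.~D\"ur, G.~Vidal, and J.~I. Cirac. Three qubits can be entangled
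in two inequivalent ways. \emph{Phys. Rev. A}, 62, 2000.

\bibitem{Fisher66} M.~E. Fisher. On the dimer solution of planar Ising models.
\emph{J. Math. Phys.}, 7, 1966.

\bibitem{KS21} B.~Kenig and D.~Suciu. A dichotomy for the generalized model
counting problem for unions of conjunctive queries. In \emph{PODS}, 2021.

\bibitem{Kor21} T.~Korhonen. A single-exponential time 2-approximation algorithm
for treewidth. In \emph{FOCS}, 2021.

\bibitem{Kor23} T.~Korhonen. Grid induced minor theorem in graphs of small degree.
\emph{J. Combin. Theory Ser. B}, 160, 2023.

\bibitem{KoSu00} M.~Kotani and T.~Sunada. Zeta functions of finite graphs.
\emph{J. Math. Sci. Univ. Tokyo}, 7, 2000.

\bibitem{Pohoata14} A.~C. Pohoata. \emph{Unavoidable induced subgraphs of large
graphs}. Senior thesis, Princeton University, 2014.

\bibitem{SS10} M.~Samer and S.~Szeider. Algorithms for propositional model
counting. \emph{J. Discrete Algorithms}, 8(1), 2010.

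\bibitem{XZZ07} M.~Xia, P.~Zhang, and W.~Zhao. Computational complexity of counting
problems on 3-regular planar graphs. \emph{Theoret. Comput. Sci.}, 384(1), 2007.

\end{thebibliography}

\end{document}
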